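# A Short Proof of a Corrected Strong Convergence Theorem for a Bregman Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Inkrong, Cholamjiak, Wattanawitoon and Witthayarat stated that a Halpern–Tseng algorithm, built on a strongly convex Bregman function that is uniformly differentiable on bounded sets, converges strongly for solvable Lipschitz pseudo-monotone variational inequalities in reflexive Banach spaces. We show that the statement is false as printed, even in a Hilbert space, and give a short, self-contained proof that covers every case in which it is true. Under their hypotheses, the algorithm converges strongly if and only if a demiclosedness condition holds along the iterates. The condition is automatic if the operator is monotone or weakly sequentially continuous, or if the space is finite-dimensional.

**MSC:** 47H05; 47J20; 47J25

**Keywords:** variational inequality; Bregman distance; pseudo-monotone operator; Halpern iteration

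## 1. Introduction

In what follows, $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. The *variational inequality* for an operator $A:E\to E^*$ asks for $w\in C$ with

$$\langle Aw,p-w\rangle\ge 0,\quad \forall p\in C. \tag{1.1}$$

We write $S=VI(C,A)$ for the set of solutions. The operator $A$ is *pseudo-monotone* if, for all $x,y\in E$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

For monotone Lipschitz operators, the extragradient method of Korpelevich [1] from 1976 solves (1.1) with two projections per step. In 2000, Tseng [2] reduced this to one projection, in Hilbert spaces:

$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=y_n-\gamma(Ay_n-Ax_n). \tag{1.2}$$

Vuong [3] and Boţ, Csetnek and Vuong [4] proved weak convergence of these two methods for Lipschitz pseudo-monotone operators that are weakly sequentially continuous. Duvocelle et al. [5] obtained a strongly convergent variant under the same kind of continuity. Strongly convergent Bregman methods appear in [6, 7].

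In 2024, Inkrong et al. [8] combined (1.2) with Halpern's anchoring [9] and the adaptive step size $\gamma_n$ of Yang, Liu and Liu [10]:

$$\begin{cases} y_n=\Pi_C^f\big(\nabla f^{-1}(\nabla f(x_n)-\gamma_nAx_n)\big),\\ z_n=\nabla f^{-1}\big(\nabla f(y_n)-\gamma_n(Ay_n-Ax_n)\big),\\ x_{n+1}=\nabla f^{-1}\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)\big).\end{cases} \tag{1.3}$$

Their Theorem 3.1 asserts strong convergence for Lipschitz pseudo-monotone $A$ whenever $S\neq\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. It assumes no weak continuity of $A$.

**That statement cannot be proved as printed: Section 4 gives a counterexample.** The argument in [8] fails when the limit is taken in its inequality (3.11). That step needs $\epsilon_kw_{n_k}\to0$, but $\|w_{n_k}\|\ge1/\|Ax_{n_k}\|$, and $Ax_{n_k}$ may tend to zero.

In this paper we prove that, under the hypotheses of [8], the sequence $\{x_n\}$ converges strongly exactly when the following holds for all subsequences:

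$$y_{n_k}\rightharpoonup w\ \text{ and }\ \|Ay_{n_k}\|\to0\quad\Longrightarrow\quad w\in S. \tag{Z}$$

The limit is then $\Pi^f_Su$. The weak continuity of $\nabla f$ assumed in [8] is not needed.

The usual proofs of such results, as in [5, 8], first bound the iterates. They then treat two cases, using Xu's lemma [11] in one and Maingé's indices [12] in the other. The lemma of Saejung and Yotkaew [13] shortens the presentation by containing this case analysis. Our proof has no separate boundedness step, no case analysis and no conjugate function, and it quotes no lemma on real sequences. We keep the anchoring step as an exact identity. Its negative terms give boundedness, vanishing residuals and a contradiction along a single subsequence.

## 2. Preliminaries

This section collects the standard facts that we use, with their proofs.

**Definition 2.1.** The *Bregman distance* of a convex, Fréchet differentiable function $f:E\to\mathbb R$ is

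$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

We assume throughout that $f$ is *strongly convex*: for some $\sigma>0$,

$$D(x,y)\ge\frac\sigma2\|x-y\|^2,\quad\forall x,y\in E. \tag{2.1}$$

We also assume that $f$ is *uniformly Fréchet differentiable on bounded sets*: $D(x+h,x)=o(\|h\|)$ as $h\to0$, uniformly for $x$ in any bounded set.

Expanding the definition gives the three point identity [14]:

$$\langle\nabla f(x)-\nabla f(y),p-y\rangle=D(p,y)+D(y,x)-D(p,x). \tag{2.2}$$

For $\xi\in E^*$, the function $f-\xi$ is continuous, strictly convex and coercive. It is therefore weakly lower semicontinuous and has a unique minimizer $y$ on any nonempty closed convex set $Q$. Differentiating along segments gives

$$\langle\xi-\nabla f(y),p-y\rangle\le0,\quad\forall p\in Q. \tag{2.3}$$

The case $Q=E$ shows that $\nabla f:E\to E^*$ is a bijection.

**Definition 2.2.** The *Bregman projection* $\Pi_Q^fx$ is this minimizer for $\xi=\nabla f(x)$. Equivalently, it minimizes $D(\cdot,x)$ on $Q$.

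**Lemma 2.3.** (cf. [15]) *If $\{x_n\}$ is bounded and $\|y_n-x_n\|\to0$, then $\|\nabla f(y_n)-\nabla f(x_n)\|\to0$.*

*Proof.* Put $t_n=\|y_n-x_n\|$. By (2.2), uniformly over $\|h\|=t_n$,

$$\langle\nabla f(y_n)-\nabla f(x_n),h\rangle\le D(y_n+h,x_n)=o(t_n).\qquad∎$$

**Lemma 2.4.** (Minty's lemma, cf. [16]) *If $A$ is continuous and pseudo-monotone, then*

$$S=\{w\in C:\langle Ap,p-w\rangle\ge0\ \ \forall p\in C\}.$$

*In particular, $S$ is closed and convex.*

*Proof.* Pseudo-monotonicity gives "$\subset$". For "$\supset$", take $p=w+t(q-w)$ with $q\in C$, divide by $t$ and let $t\downarrow0$. ∎

## 3. Main Result

Let $f$ be as in Section 2. Let $A:E\to E^*$ be pseudo-monotone and $L$-Lipschitz, with $S\ne\emptyset$. Let $\alpha_n\in[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. All of this is part of the setting of [8], where (2.1) enters through the choice of $\mu$.

**Algorithm 1** ([8]). Choose $x_1,u\in E$, $\gamma_1>0$ and $\mu\in(0,\sigma)$. For $n\ge1$:

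**Step 1.** Compute $y_n$, $z_n$ and $x_{n+1}$ from (1.3).

**Step 2.** Set

$$\gamma_{n+1}=\begin{cases}\min\left\{\mu\dfrac{\|x_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle Ax_n-Ay_n,z_n-y_n\rangle},\ \gamma_n\right\}&\text{if the denominator is positive},\\ \gamma_n&\text{otherwise.}\end{cases}$$

In [8] the algorithm stops if $x_n=y_n$ or $Ay_n=0$, since then $y_n\in S$. We consider infinite runs, with or without this test.

**Theorem 3.1.** *Under the above assumptions, if* (Z) *holds, then $\{x_n\}$ converges strongly to $\Pi_S^fu$. Conversely, if $\{x_n\}$ converges strongly to any point, then* (Z) *holds.*

*Proof.* Put $z=\Pi^f_Su$ and

$$d_n=D(y_n,x_n)+D(z_n,y_n),\qquad r_n=d_n+D(x_{n+1},z_n).$$

*The basic inequality.* The sequence $\{\gamma_n\}$ is nonincreasing and bounded below by $\min\{\gamma_1,\mu/L\}$, so $\gamma_n/\gamma_{n+1}\to1$. By (2.3),

$$\langle\nabla f(x_n)-\nabla f(y_n),p-y_n\rangle\le\gamma_n\langle Ax_n,p-y_n\rangle,\quad\forall p\in C. \tag{3.1}$$

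Using (2.2) twice and then (3.1), we get

$$\begin{aligned}D(z,z_n)+d_n-D(z,x_n)&=\langle\nabla f(x_n)-\nabla f(y_n),z-y_n\rangle+\gamma_n\langle Ay_n-Ax_n,z-z_n\rangle\\&\le\gamma_n\langle Ay_n,z-y_n\rangle+\gamma_n\langle Ax_n-Ay_n,z_n-y_n\rangle\\&\le\frac{\mu\gamma_n}{\sigma\gamma_{n+1}}\,d_n .\end{aligned} \tag{3.2}$$

In the last step, the first term is nonpositive by Lemma 2.4, and the second is bounded by Step 2 and (2.1).

By (1.3), $\alpha_n(\nabla f(u)-\nabla f(x_{n+1}))+(1-\alpha_n)(\nabla f(z_n)-\nabla f(x_{n+1}))=0$. Pairing this with $z-x_{n+1}$ and using (2.2) gives

$$D(z,x_{n+1})=\alpha_n\big[D(z,u)-D(x_{n+1},u)\big]+(1-\alpha_n)\big[D(z,z_n)-D(x_{n+1},z_n)\big]. \tag{3.3}$$

Let $c=\frac12(1-\mu/\sigma)>0$. By (3.2) and (3.3), for all large $n$,

$$D(z,x_{n+1})\le(1-\alpha_n)D(z,x_n)+b_n,\qquad b_n:=\alpha_n\big[D(z,u)-D(x_{n+1},u)\big]-c\,r_n. \tag{3.4}$$

*Sufficiency of* (Z). Fix $\varepsilon>0$. We claim that $b_n\le\varepsilon\alpha_n$ for all large $n$. If not, then along a subsequence

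$$D(x_{n+1},u)\le D(z,u)-\varepsilon\qquad\text{and}\qquad c\,r_n\le\alpha_nD(z,u)\to0 .$$

We stay on this subsequence until the claim is proved. By (2.1), $x_{n+1}$ is bounded, and $x_n-y_n$, $y_n-z_n$ and $z_n-x_{n+1}$ tend to zero. After a further extraction, $x_{n+1}$ and $y_n$ have a common weak limit $w\in C$. Weak lower semicontinuity gives $D(w,u)\le D(z,u)-\varepsilon$. Since $z$ minimizes $D(\cdot,u)$ on $S$, we have $w\notin S$.

By Lemma 2.4, there is $p\in C$ with $\lim\langle Ap,y_n-p\rangle=\langle Ap,w-p\rangle>0$. As $A$ is continuous and $y_n$ is bounded, there is $\delta>0$ such that, for large $n$,

$$\langle Aq,y_n-q\rangle\ge0\quad\text{whenever }\|q-p\|\le\delta .$$

Pseudo-monotonicity gives $\langle Ay_n,y_n-q\rangle\ge0$ for all these $q$. Taking the infimum over $q$, and then using (3.1) and Lemma 2.3, we obtain

$$\delta\|Ay_n\|\le\langle Ay_n,y_n-p\rangle\le\Big\langle Ay_n-Ax_n+\frac{\nabla f(x_n)-\nabla f(y_n)}{\gamma_n},\,y_n-p\Big\rangle\to0 .$$

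Now (Z) gives $w\in S$. This contradiction proves the claim.

By the claim and (3.4), for all $n$ from some $N$ on,

$$D(z,x_{n+1})-\varepsilon\le(1-\alpha_n)\big(D(z,x_n)-\varepsilon\big).$$

Since $\prod_{n\ge N}(1-\alpha_n)=0$, we get $\limsup D(z,x_n)\le\varepsilon$. As $\varepsilon$ was arbitrary, (2.1) gives $x_n\to z$.

*Necessity of* (Z). Suppose $x_n\to\bar x$. The function $D(z,\cdot)$ is continuous by Lemma 2.3, so (3.4) gives

$$c\,r_n\le D(z,x_n)-D(z,x_{n+1})+\alpha_nD(z,u)\to0 .$$

Hence $y_n\to\bar x\in C$. If $Ay_{n_k}\to0$, then $A\bar x=0$, and so $\bar x\in S$. ∎

**Corollary 3.2.** *Under the assumptions of this section, $x_n\to\Pi^f_Su$ in each of the following cases:*

*(i) $A$ is monotone;*

*(ii) $\|Aw\|\le\liminf\|Aw_k\|$ whenever $w_k\in C$ and $w_k\rightharpoonup w$.*

*Case (ii) holds if $A$ is weakly sequentially continuous on $C$, and in particular if $\dim E<\infty$.*

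*Proof.* Let $y_{n_k}\rightharpoonup w$ and $Ay_{n_k}\to0$. In case (i), $\langle Ap,p-y_{n_k}\rangle\ge\langle Ay_{n_k},p-y_{n_k}\rangle\to0$ for each $p\in C$, so $w\in S$ by Lemma 2.4. In case (ii), $Aw=0$. Thus (Z) holds. ∎

**Remark 3.3.** Several ingredients are known.

- Estimate (3.2) is the usual one for Tseng's step and is (3.3) in [8].
- Identity (3.3) is the Bregman form of the familiar formula for the squared norm of a convex combination.
- The ball around $p$ replaces the perturbation sequence of [3–5]. Distinguishing whether $Ay_{n_k}\to0$ also occurs in [17], and condition (ii) is used, for example, in [18].
- Looking only at indices where the descent term is small also underlies [12, 13] and [19, Lemma 3.1]. The final iteration with $\varepsilon$ is the elementary step behind Xu's lemma [11].

The saving comes from selecting the indices by $b_n>\varepsilon\alpha_n$, with both negative terms of (3.3) retained.

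## 4. Counterexample

This section shows that the hypotheses of [8] do not imply (Z). It is independent of the proof of Theorem 3.1. The function $f=\frac12\|\cdot\|^2$ on a Hilbert space satisfies all the assumptions on $f$ in [8], with $\sigma=1$ and $\nabla f=I$.

Our operator is a positive function times a skew linear map, a known source of pseudo-monotone operators (see [4, Example 2.1]). We first construct the orbit and then fit the positive function to it.

**Theorem 4.1.** *There are a real Hilbert space $E$, a Lipschitz pseudo-monotone operator $A:E\to E$ with $VI(E,A)\ne\emptyset$, points $x_1,u\in E$, and a sequence $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, such that the following holds. With $C=E$, $f=\frac12\|\cdot\|^2$, $\gamma_1=1$ and $\mu=\frac12$, Algorithm 1 never meets the stopping test, and $\{x_n\}$ has no strongly convergent subsequence.*

*Proof.* *The space.* Let $V$ be the complex $L^2$ space of the probability measure $(1-|s|)\,ds$ on $[-1,1]$, regarded as a real Hilbert space. Put $e_\tau(s)=e^{-i\tau s}$. By the Riemann–Lebesgue lemma, $e_\tau\rightharpoonup0$ as $\tau\to\infty$. Moreover,

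$$\langle e_{\tau+\theta},e_\tau\rangle=\int_{-1}^1\cos(\theta s)(1-|s|)\,ds=\frac{2(1-\cos\theta)}{\theta^2}\ge0, \tag{4.1}$$

and the integral is at least $\cos1>\frac12$ when $|\theta|\le1$.

Let $E=\mathbb R\times V$ and $B(t,v)=(0,isv)$, where $isv$ is the function $s\mapsto is\,v(s)$. Then $\|B\|\le1$ and $\langle Bx,x\rangle=0$ for all $x\in E$.

*The parameters.* Let $4=a_1<a_2<\cdots$ be the sequence that, for each $k\ge1$, crosses $[4^k,2\cdot4^k]$ in steps of length $1$ and $[2\cdot4^k,4^{k+1}]$ in steps of length $1/k$. Put

$$t_n=\frac1{a_n},\qquad\alpha_n=1-\frac{a_n}{a_{n+1}},\qquad T_n=\sum_{l<n}t_l .$$

Then $0<\alpha_n\le t_{n+1}\to0$. Since $\prod_{l<n}(1-\alpha_l)=4/a_n\to0$, we have $\sum\alpha_n=\infty$. Also, $\sum t_n^2\le\sum_k(2k+1)4^{-k}<\infty$.

*The orbit.* Let $m_n(s)=1-it_ns-t_n^2s^2$, and define

$$v_1=1,\qquad v_{n+1}=\alpha_n+(1-\alpha_n)m_nv_n,\qquad x_n=(t_n,v_n),\qquad y_n=x_n-t_nBx_n .$$

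On $[-1,1]$ we have $|m_n|^2=1-t_n^2s^2+t_n^4s^4\le1$, so $|v_n|\le1$. Taylor's formula gives $|m_n-e_{t_n}|\le2t_n^2$.

Put $a_0=0$ and $\lambda_{nj}=(a_j-a_{j-1})/a_n$ for $1\le j\le n$. The recursion gives $v_n=\sum_{j=1}^n\lambda_{nj}\prod_{l=j}^{n-1}m_l$. Therefore

$$\Big\|v_n-\sum_{j=1}^n\lambda_{nj}\,e_{T_n-T_j}\Big\|\le2\sum_{j=1}^n\lambda_{nj}\sum_{l\ge j}t_l^2\to0, \tag{4.2}$$

because the weights $\lambda_{nj}$ have sum $1$ and tend to zero for each fixed $j$.

For large $n$, choose $k$ with $4^{k+1}\le a_n<4^{k+2}$, and let $N$ be the index with $a_N=2\cdot4^k$. There are $2k\cdot4^k$ indices $l$ with $2\cdot4^k\le a_l<4^{k+1}$, so

$$\tau_n:=T_n-T_N\ge k/2\to\infty .$$

The $4^k$ indices $j$ with $4^k<a_j\le2\cdot4^k$ satisfy $0\le T_N-T_j\le1$, and their weights $\lambda_{nj}$ have sum $4^k/a_n>1/16$. By (4.1) and (4.2),

$$\liminf_{n\to\infty}\,\langle v_n,e_{\tau_n}\rangle\ge\frac1{32}.$$

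Since the unit vectors $e_{\tau_n}$ tend weakly to zero, no subsequence of $\{v_n\}$ converges strongly. The same is true of $\{x_n\}$, and also of $\{y_n\}$ because $\|x_n-y_n\|\le t_n\to0$.

*The operator.* It follows that $K=\{x_n,y_n:n\ge1\}$ is closed. It lies in the closed ball of radius $2$ about the origin. Let $P$ be the metric projection onto that ball, and for $x=(t,v)$ define

$$g(x)=\min\{1,\ |t|+\operatorname{dist}(x,K)\},\qquad Ax=g(x)\,BPx .$$

As a product of two bounded Lipschitz maps, $A$ is Lipschitz. Since $K$ is closed and has no point with $t=0$, the function $g$ is positive everywhere. Hence $Ax$ is a positive multiple of $Bx$ for every $x$. The identity $\langle Bx,y-x\rangle=\langle By,y-x\rangle$ now shows that $A$ is pseudo-monotone. Also, $VI(E,A)=\ker B=\mathbb R\times\{0\}$.

*The run.* Take $u=(0,1)$ and start at $x_1$. Suppose that the $n$th iterate is $x_n$ and that $\gamma_n=1$. By construction, $Ax_n=t_nBx_n$ and $Ay_n=t_nBy_n$. So (1.3) produces first $y_n$, then

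$$z_n=x_n-t_nBy_n=(t_n,m_nv_n),$$

and then

$$\alpha_nu+(1-\alpha_n)z_n=(t_{n+1},v_{n+1})=x_{n+1}.$$

Since $\|Ax_n-Ay_n\|\le t_n\|x_n-y_n\|$, the first entry of the minimum in Step 2, when it occurs, is at least $\mu/t_n\ge2$. Thus $\gamma_{n+1}=1$, and by induction the algorithm generates $\{x_n\}$.

Finally, each $v_n$ is a polynomial with $v_n(0)=1$. Hence $Bx_n\ne0$ and $By_n\ne0$, so the stopping test is never met. ∎

**Remark 4.2.** The sequence $\{\alpha_n\}$ above is admissible in [8], but it is not monotone. We make no claim about whether (Z) can fail for a particular choice such as $\alpha_n=1/(n+1)$.
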